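\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\title{A short convergence proof for independent policy gradient in mean-variance team stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-variance team stochastic games (MV-TSGs) describe agents, such as interconnected microgrids, that jointly trade long-run reward against its variability. Hu and Xia derive a convergence theorem for independent projected gradient ascent in these games from a second-order estimate of the objective. We give a short, self-contained proof that needs no such estimate. The policy dependence of the variance contributes a nonnegative square, which is discarded, and the remaining improvement is estimated one state at a time. The iteration count in the original theorem, $4L_J(J_{\max}-J_{\min})/\epsilon$, is false in general, as we show by an example. With the original step size $1/L_J$, we prove the asymptotic statement unchanged and the corrected count $4SL_J(J_{\max}-J_{\min})/\epsilon^2$, where $S$ is the number of states. This count is optimal up to an absolute constant. A separate argument recovers the original count for each fixed nonconstant objective and initial policy once $\epsilon$ is small enough.
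\end{abstract}

\section{Introduction}

A system of interconnected microgrids should exchange power with the main grid both profitably and steadily. These goals can be measured by the long-run mean and variance of the exchanged power. When no central controller is available, each microgrid has to improve the common objective by adjusting its own policy. \citet{hu2025b} model this situation as a mean-variance team stochastic game (MV-TSG) and solve it by mean-variance independent projected gradient ascent (MV-IPGA).

Two features complicate the analysis. The variance is an average of a reward that itself depends on the policy \citep{filar1989,xia2020}, and all agents move at once. \citet{hu2025b} treat both through a Lipschitz constant $L_J$ for the gradient of the objective. They import bounds on two derivatives of the stationary distribution from \citet{cheng2024}, estimate five terms of a second derivative, and state a similar estimate for the mixed derivatives. Two cited results on gradient mappings then complete their argument.

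However, an ascent argument only requires a lower bound on the gain of the step actually taken. In this work, we obtain such a bound directly. Our contributions are the following.
\begin{itemize}
\item We prove that every MV-IPGA step raises the objective by a fixed multiple of the squared stationarity gap (Theorem~\ref{thm:main}). Summation gives both convergence and an iteration count. The proof uses the Poisson equation, Taylor's formula for a polynomial, and the defining inequality of a projection. It estimates no derivative of the stationary distribution and imports no result from the papers above.
\item We show that the count in Theorem~1 of \citet{hu2025b} is false as stated, and that ours cannot be improved by more than an absolute constant (Proposition~\ref{prop:lower}). The correction replaces $\epsilon$ by $\epsilon^2/S$ and leaves the rest of that theorem intact. We also show in what sense the original count survives (Proposition~\ref{prop:small}).
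\end{itemize}

Section~\ref{sec:lit} discusses earlier work and the ideas taken from it. Section~\ref{sec:model} sets up the game, and Section~\ref{sec:pg} develops the convergence result. Section~\ref{sec:sharp} examines the iteration count, and Section~\ref{sec:end} closes with a discussion. Proofs are collected in Appendix~\ref{app}.

\section{Literature review}\label{sec:lit}

We begin with convergence analyses of policy gradient and then turn to the sensitivity results behind our argument.

\subsection{Convergence of projected policy gradient}

One line of work proves that the objective is smooth and then applies nonconvex optimization theory. \citet{agarwal2021} do this for discounted Markov decision processes (MDPs), and \citet{leonardos2022} and \citet{zhang2024} for Markov potential games. \citet{cheng2024} treat average-reward potential games. Their count for approximate Nash equilibria already contains the factor $S/\epsilon^2$, so the order of our corrected count is the one expected from the risk-neutral case.

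A second line works directly with performance differences. \citet{ding2022} analyze independent updates along the action-value function, a direction that omits the state weights of the gradient. The closest method to ours is that of \citet{liu2023}, who bound the improvement of projected policy gradient in each state and thereby avoid smoothness. We take the state-wise strategy from them, and Lemma~\ref{lem:proj} is a small-step variant of their Theorem~3.2. Their analysis concerns a single agent with discounting, where the initial distribution bounds the state weights from below. Here we must also control simultaneous moves, and the count may not depend on the smallest state weight.

\subsection{Sensitivity of long-run performance}

The difference formula for average rewards is classical \citep{cao2007}. \citet{xia2020} extends it to the mean-variance criterion and identifies the additional square that appears in~\eqref{eq:square} below. \citet{hu2025a} apply that formula to MV-TSGs with sequential policy updates.

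The trace of the fundamental matrix of a Markov chain, known as Kemeny's constant \citep{kemeny1960}, bounds the sensitivity of its stationary distribution \citep{seneta1993}. \citet{zhang2021} use this to compare the state distributions of two policies, and \citet{masoumian2024} use it to bound the span of the bias. Lemma~\ref{lem:diff} combines these known facts, and~\eqref{eq:tv} is a form of Lemma~3 of \citet{zhang2021}. We prove both in full.

\section{Problem description and modeling}\label{sec:model}

This section recalls the setting of \citet{hu2025b}. An MV-TSG has $N$ agents, a state space $\mathcal S$ of finite size $S$, finite action sets $\mathcal A_i$, a transition law $P(s'|s,\bm a)$, and a common reward $r(s,\bm a)\in[0,1]$. Write $\mathcal A=\prod_i\mathcal A_i$ and $A_{\max}=\max_i|\mathcal A_i|$. In state $s$, agent $i$ draws its action from a probability vector $\theta_{i,s}\in\Delta(\mathcal A_i)$. Thus $\theta_i\in\mathcal X_i=\Delta(\mathcal A_i)^S$, and a joint policy $\theta\in\mathcal X=\prod_i\mathcal X_i$ plays $\bm a$ with probability $\bm\mu^\theta(\bm a|s)=\prod_i\theta_{i,s}(a_i)$.

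The original theorem is stated in terms of the mixing coefficient of \citet{cheng2024}. That coefficient is defined under the assumption, also made here, that the transition matrix $P^\theta$ is irreducible and aperiodic for every $\theta\in\mathcal X$. It is
\[
\kappa_0=\max_{\theta\in\mathcal X}\frac1{1-|\lambda_2(P^\theta)|}\in[1,\infty),
\]
where $\lambda_2$ is an eigenvalue of second largest modulus, with $\lambda_2=0$ if $S=1$. The state chain and the state-action chain have the same nonzero eigenvalues, so either may be used.

Let the row vector $\pi^\theta$ be the stationary distribution of $P^\theta$. For a function $c$ on $\mathcal S\times\mathcal A$, put
\[
c(s,\theta)=\sum_{\bm a}\bm\mu^\theta(\bm a|s)c(s,\bm a),\qquad
\rho_c(\theta)=\sum_s\pi^\theta(s)c(s,\theta).
\]
For any function or vector, $\spn(\cdot)$ denotes its maximum minus its minimum. Given $\beta\ge0$, the mean, the variance and the objective are
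\[
\eta^\theta=\rho_r(\theta),\qquad
\zeta^\theta=\rho_{(r-\eta^\theta)^2}(\theta),\qquad
J(\theta)=\eta^\theta-\beta\zeta^\theta .
\]
Since $\pi^\theta=\one^\top(I-P^\theta+\one\one^\top)^{-1}$, these are rational functions without poles on $\mathcal X$. The extreme values of $J$ on $\mathcal X$ are $J_{\max}$ and $J_{\min}$.

\section{Independent policy gradient}\label{sec:pg}

We first reduce a change in $J$ to changes at individual states. We then estimate one projected step in one state, and combine the two to obtain convergence. Throughout, we abbreviate
\[
m=NA_{\max},\qquad \kappa=\kappa_0S,\qquad H=(1+\beta)\kappa,\qquad \pi=\pi^\theta,\qquad \pi'=\pi^{\theta'} .
\]

\subsection{Value functions and properties}

Fix a policy $\theta$. The first lemma concerns a reward that does not vary with the policy.

\begin{lemma}[Performance difference]\label{lem:diff}
For every $c:\mathcal S\times\mathcal A\to\mathbb R$ there is a function $Q_c$ on $\mathcal S\times\mathcal A$ such that $\spn(Q_c)\le\kappa\spn(c)$ and, for all $\theta'\in\mathcal X$,
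\[
\rho_c(\theta')-\rho_c(\theta)=\sum_s\pi'(s)\big[Q_c(s,\theta')-Q_c(s,\theta)\big].
\]
\end{lemma}

Appendix~\ref{app:diff} gives the proof. Up to an additive constant, $Q_c$ is the usual action-value function of $c$ under $\theta$.

To treat the variance, freeze the mean and let $f=r-\beta(r-\eta^\theta)^2$. Then $-\beta\le f\le1$, so $\spn(Q_f)\le H$. Under $\theta'$, the second moment of $r$ about $\eta^\theta$ is $\zeta^{\theta'}+(\eta^{\theta'}-\eta^\theta)^2$. Hence $J(\theta')=\rho_f(\theta')+\beta(\eta^{\theta'}-\eta^\theta)^2$, and Lemma~\ref{lem:diff} yields
\begin{equation}\label{eq:square}
J(\theta')-J(\theta)=\sum_s\pi'(s)\big[Q_f(s,\theta')-Q_f(s,\theta)\big]+\beta(\eta^{\theta'}-\eta^\theta)^2 .
\end{equation}
Each bracket is a polynomial in the action probabilities at a single state. The next lemma, proved in Appendix~\ref{app:poly}, estimates it.

\begin{lemma}[Simultaneous moves]\label{lem:poly}
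Let $\theta'\in\mathcal X$, $d=\theta'-\theta$ and $\sigma_s=\sum_i\|d_{i,s}\|_1$. For $Q:\mathcal S\times\mathcal A\to\mathbb R$, define $\overline Q_{i,s}(a_i)=\sum_{\bm a_{-i}}Q(s,a_i,\bm a_{-i})\prod_{j\ne i}\theta_{j,s}(a_j)$. Then
\begin{align*}
\big|Q(s,\theta')-Q(s,\theta)\big|&\le\tfrac12\spn(Q)\,\sigma_s,\\
\Big|Q(s,\theta')-Q(s,\theta)-\sum_i\langle\overline Q_{i,s},d_{i,s}\rangle\Big|&\le\tfrac14\spn(Q)\,\sigma_s^2 .
\end{align*}
\end{lemma}

Write $q_{i,s}$ for $\overline Q_{i,s}$ when $Q=Q_f$, so that $\spn(q_{i,s})\le H$. As $\theta'\to\theta$ in~\eqref{eq:square}, we have $\pi'\to\pi$ and the square is of second order. Therefore
\begin{equation}\label{eq:grad}
\nabla_{\theta_{i,s}}J(\theta)=\pi(s)\,q_{i,s}.
\end{equation}
On a simplex the gradient is determined up to a multiple of $\one$. This choice affects neither the update nor the stationarity gap defined below.

\subsection{Exact policy gradient ascent}

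Starting from any $\theta^{(0)}\in\mathcal X$, MV-IPGA performs the simultaneous Euclidean projections
\[
\theta_i^{(k+1)}=\Proj_{\mathcal X_i}\big(\theta_i^{(k)}+\alpha\nabla_{\theta_i}J(\theta^{(k)})\big),\qquad i=1,\dots,N .
\]
Projection onto a product acts on each factor separately. By~\eqref{eq:grad}, one step therefore replaces $\theta_{i,s}$ with the projection of $\theta_{i,s}+\alpha\pi(s)q_{i,s}$ onto $\Delta(\mathcal A_i)$.

\begin{lemma}[One projected step]\label{lem:proj}
Let $x$ lie in a probability simplex $\Delta$, let $q$ be a vector, and let $t>0$ satisfy $t\spn(q)\le1$. Put $d=\Proj_\Delta(x+tq)-x$ and $g=\max_aq(a)-\langle q,x\rangle$. Then
\[
\langle q,d\rangle\ge\frac{\|d\|_2^2}{t}\qquad\text{and}\qquad\langle q,d\rangle\ge\frac{tg^2}{2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:proj}. The linear gain of a step thus controls both its length and the advantage of the best action.

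\subsection{Global convergence in MV-TSGs}

\citet{hu2025b} measure stationarity by
\[
\ST(\theta)=\max_i\max_{u\in\mathcal X_i}\langle u-\theta_i,\nabla_{\theta_i}J(\theta)\rangle\ge0,
\]
and use the step size $1/L_J$, where
\begin{equation}\label{eq:LJ}
L_J=NA_{\max}\Big[6\beta\big(1+\tfrac{\kappa_0S}{2}\big)^2+(1+\beta)\big(\kappa_0S+\kappa_0^2S^{3/2}+\kappa_0\sqrt S+1\big)\Big].
\end{equation}
We use $L_J$ only as a number and do not assume that it is a Lipschitz constant for $\nabla J$.

\begin{theorem}\label{thm:main}
For any initial policy and any $0<\alpha\le1/L_J$, the MV-IPGA iterates satisfy
\begin{equation}\label{eq:main}
J(\theta^{(k+1)})-J(\theta^{(k)})\ge\frac{\alpha}{4S}\ST(\theta^{(k)})^2,\qquad k\ge0 .
\end{equation}
Consequently, $\lim_{k\to\infty}\ST(\theta^{(k)})=0$. If $\alpha=1/L_J$, $\epsilon>0$, and $K$ is a positive integer with
\[
K\ge\frac{4SL_J(J_{\max}-J_{\min})}{\epsilon^2},
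\]
then $\ST(\theta^{(k)})\le\epsilon$ for some $k\in\{1,\dots,K\}$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The point that needs care is that the gain~\eqref{eq:square} weights states by $\pi'$, whereas the gap weights them by $\pi$. We connect the two through the inequality $\pi\le\sqrt{\pi\pi'}+(\pi-\pi')_+$. The first part is handled by Cauchy--Schwarz. The second is small when the gain is small, by Lemma~\ref{lem:diff} applied to an indicator function.

\section{Sharpness of the iteration count}\label{sec:sharp}

Theorem~1 of \citet{hu2025b} asserts the last conclusion of Theorem~\ref{thm:main} under the condition
\begin{equation}\label{eq:printed}
K\ge\frac{4L_J(J_{\max}-J_{\min})}{\epsilon}.
\end{equation}
We first show that this condition is insufficient in general, and then that it suffices for a fixed instance at high accuracy. Neither result is used in the proof of Theorem~\ref{thm:main}.

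\subsection{A matching lower bound}

Appendix~A.4 of \citet{hu2025b} bounds the average \emph{squared} norm of the gradient mapping by $\epsilon/2$, and then takes $\epsilon/2$ as a bound on the smallest norm. The passage from that norm to $\ST$ also omits the diameter $\sqrt{2S}$ of $\mathcal X_i$. The following result shows that no other argument can establish~\eqref{eq:printed}.

\begin{proposition}\label{prop:lower}
Let $N,S\ge1$, $\beta\ge0$ and $\delta\in(0,1]$, with $\beta\delta\le1/2$, and put $\epsilon=\delta/9$. There is an MV-TSG with $A_{\max}=2$, $\kappa_0=1$ and $J_{\max}-J_{\min}=\delta$ in which MV-IPGA, started at the uniform policy with $\alpha=1/L_J$, satisfies
\[
\ST(\theta^{(k)})>\epsilon\qquad\text{for all }k\le\frac{SL_J}{3\delta}=\frac{SL_J(J_{\max}-J_{\min})}{243\,\epsilon^2}.
\]
\end{proposition}

The game is constructed in Appendix~\ref{app:lower}. For it, \eqref{eq:printed} reads $K\ge36L_J$. If $S/\delta\ge120$, however, no iterate with $k\le40L_J$ is $\epsilon$-stationary. For instance, $N=2$, $S=1$, $\beta=0$ and $\delta=1/120$ give $L_J=16$, and the smallest gap over the prescribed $576$ steps is $3.15\,\epsilon$. The failure does not depend on small rewards, since one may also take $S=120$, $\beta=1/2$ and $\delta=1$, in which case the rewards are $0$ and $1$.

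\subsection{A fixed game at high accuracy}

In Proposition~\ref{prop:lower} the game changes with $\epsilon$. For a fixed game more can be said, by a standard application of a theorem of \citet{attouch2013}.

\begin{proposition}\label{prop:small}
Fix an MV-TSG with $J_{\max}>J_{\min}$ and an initial policy, and let $\alpha=1/L_J$. Then $\theta^{(k)}$ converges to a policy $\theta^*$ with $\ST(\theta^*)=0$. Moreover, there is an $\epsilon_0>0$, depending on the game and the initial policy, such that for $0<\epsilon\le\epsilon_0$ condition~\eqref{eq:printed} implies $\min_{1\le k\le K}\ST(\theta^{(k)})\le\epsilon$.
\end{proposition}

Appendix~\ref{app:small} states the cited theorem and checks its hypotheses. In the excluded case $J_{\max}=J_{\min}$, every policy is stationary.

\section{Conclusion and discussion}\label{sec:end}

The convergence of MV-IPGA follows from the single inequality~\eqref{eq:main}, which can be proved state by state. It gives the asymptotic claim of \citet{hu2025b} and an iteration count of the correct order. The only property of $L_J$ used is $L_J\ge mH(1+\kappa_0\sqrt S)$. In particular, the term $6\beta(1+\kappa_0S/2)^2$ in~\eqref{eq:LJ}, which comes from differentiating the variance, can be dropped from the step-size rule.

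Like the original theorem, our result requires $\kappa_0<\infty$. This fails in a storage model that allows a battery to stay idle forever at several energy levels. An extension to such multichain models would be useful for microgrid applications.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:diff}}\label{app:diff}

\begin{proof}
After shifting $c$, assume $0\le c\le\spn(c)$. Let $1,\lambda_2,\dots,\lambda_S$ be the eigenvalues of $P^\theta$. The matrix $I-P^\theta+\one\pi$ fixes $\one$ and agrees with $I-P^\theta$ on the invariant subspace $\{v:\pi v=0\}$. Its eigenvalues are therefore $1,1-\lambda_2,\dots,1-\lambda_S$, and it has an inverse $Z$, which satisfies
\[
Z\one=\one,\qquad \pi Z=\pi,\qquad Z=P^\theta Z+I-\one\pi .
\]
Define
\[
V(s)=\sum_jZ_{sj}\,c(j,\theta),\qquad Q_c(s,\bm a)=c(s,\bm a)+\sum_jP(j|s,\bm a)V(j).
\]
The last identity for $Z$ gives the Poisson equation $Q_c(s,\theta)=V(s)+\rho_c(\theta)$. Stationarity of $\pi'$ gives $\sum_s\pi'(s)Q_c(s,\theta')=\pi'V+\rho_c(\theta')$. Averaging the former under $\pi'$ and subtracting proves the difference formula.

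For $s\ne j$ we have $Z_{sj}=(P^\theta Z)_{sj}-\pi(j)<\max_uZ_{uj}$. Thus each column of $Z$ is largest on the diagonal. The numbers $w_{sj}=Z_{jj}-Z_{sj}$ are then nonnegative, and
\[
\sum_jw_{sj}=\tr Z-1=\sum_{l=2}^S\frac1{1-\lambda_l}\le\sum_{l=2}^S\frac1{1-|\lambda_l|}\le(S-1)\kappa_0 .
\]
Since $V(s)$ is a constant minus $\sum_jw_{sj}c(j,\theta)$, we get $\spn(V)\le(S-1)\kappa_0\spn(c)$. As $\kappa_0\ge1$, it follows that $\spn(Q_c)\le\spn(c)+\spn(V)\le\kappa\spn(c)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
Adding a constant to $Q$ changes neither claim, so assume $|Q|\le\frac12\spn(Q)$. For $t\in[0,1]$, let
\[
\varphi(t)=\sum_{\bm a}Q(s,\bm a)\prod_i\big(\theta_{i,s}(a_i)+t\,d_{i,s}(a_i)\big).
\]
Each differentiation replaces one of the probability vectors in the product by the corresponding $d_{i,s}$. Hence $\varphi'(0)=\sum_i\langle\overline Q_{i,s},d_{i,s}\rangle$, $|\varphi'|\le\frac12\spn(Q)\sigma_s$ and $|\varphi''|\le\frac12\spn(Q)\sigma_s^2$. Taylor's formula for $\varphi(1)-\varphi(0)$ gives both claims.
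\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

\begin{proof}
Whenever $x+y\in\Delta$, the projection satisfies $\langle tq-d,y-d\rangle\le0$. Thus
\[
t\langle q,d\rangle\ge t\langle q,y\rangle+\|d\|_2^2-\langle d,y\rangle\ge t\langle q,y\rangle-\tfrac14\|y\|_2^2 .
\]
The first inequality with $y=0$ is the first claim. Next let $e$ be a vertex of $\Delta$ maximizing $\langle q,\cdot\rangle$, and take $y=tg(e-x)$, which is allowed because $0\le tg\le1$. Since $\|e-x\|_2^2\le2$, the right-hand side is at least $t^2g^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $m=1$ there is only one policy, so let $m\ge2$. By~\eqref{eq:LJ}, $L_J\ge mH(1+\kappa_0\sqrt S)$, and therefore
\begin{equation}\label{eq:step}
\alpha mH\le\tfrac12,\qquad \alpha mH\kappa\le\sqrt S .
\end{equation}
Let $\theta=\theta^{(k)}$ and $\theta'=\theta^{(k+1)}$, with $d$ and $\sigma_s$ as in Lemma~\ref{lem:poly}. Put
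\[
g_{i,s}=\max_aq_{i,s}(a)-\langle q_{i,s},\theta_{i,s}\rangle\in[0,H],\qquad
\Gamma_s=\sum_i\langle q_{i,s},d_{i,s}\rangle,\qquad
\Gamma=\sum_s\pi'(s)\Gamma_s .
\]
By~\eqref{eq:grad}, $\ST(\theta)=\max_i\sum_s\pi(s)g_{i,s}$. Lemma~\ref{lem:proj} applies with $t=\alpha\pi(s)\le\alpha\le1/H$. It shows that every term of $\Gamma_s$ is nonnegative and, with Cauchy--Schwarz, that
\begin{equation}\label{eq:local}
\sigma_s^2\le m\sum_i\|d_{i,s}\|_2^2\le\alpha m\Gamma_s,\qquad \pi(s)g_{i,s}^2\le\frac{2\Gamma_s}{\alpha}.
\end{equation}

We first bound the gain from below. Drop the square in~\eqref{eq:square}, and use Lemma~\ref{lem:poly}, \eqref{eq:local} and~\eqref{eq:step}:
\begin{equation}\label{eq:gain}
J(\theta')-J(\theta)\ge\sum_s\pi'(s)\Big(\Gamma_s-\frac H4\sigma_s^2\Big)\ge\frac78\,\Gamma .
\end{equation}

We next bound the gap from above. Let $c$ be the indicator of the states where $\pi(s)>\pi'(s)$. Lemmas~\ref{lem:diff} and~\ref{lem:poly}, followed by Jensen's inequality and~\eqref{eq:local}, give
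\begin{equation}\label{eq:tv}
\sum_s\big(\pi(s)-\pi'(s)\big)_+=\rho_c(\theta)-\rho_c(\theta')\le\frac\kappa2\sum_s\pi'(s)\sigma_s\le\frac\kappa2\sqrt{\alpha m\Gamma}.
\end{equation}
Hence, for every agent $i$,
\begin{align*}
\sum_s\pi(s)g_{i,s}
&\le\sum_s\sqrt{\pi'(s)\pi(s)}\,g_{i,s}+H\sum_s\big(\pi(s)-\pi'(s)\big)_+\\
&\le\sqrt{\frac{2S\Gamma}{\alpha}}+\frac{H\kappa}{2}\sqrt{\alpha m\Gamma}
\;\le\;\frac54\sqrt{\frac{2S\Gamma}{\alpha}} .
\end{align*}
The second inequality uses Cauchy--Schwarz, \eqref{eq:local} and~\eqref{eq:tv}. The third uses~\eqref{eq:step} and $m\ge2$. Together with~\eqref{eq:gain}, this yields
\[
\ST(\theta)^2\le\frac{25S}{8\alpha}\,\Gamma\le\frac{25S}{7\alpha}\big(J(\theta')-J(\theta)\big),
\]
which implies~\eqref{eq:main}. Summing over $k$ gives
\[
\sum_{k\ge0}\ST(\theta^{(k)})^2\le\frac{4S(J_{\max}-J_{\min})}{\alpha}.
\]
The terms therefore tend to zero. The smallest term with $1\le k\le K$ is at most $4S(J_{\max}-J_{\min})/(\alpha K)$, which is at most $\epsilon^2$ for the stated $\alpha$ and $K$.
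\end{proof}

\noindent\emph{Remark.} The proof also allows transient states, provided $\kappa_0<\infty$. The inequality $Z_{sj}\le Z_{jj}$ then follows by continuity from the chains $(1-t)P^\theta+t\one\one^\top/S$ as $t\downarrow0$, and~\eqref{eq:local} is trivial when $\pi(s)=0$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $\mathcal A_i=\{0,1\}$, $P(s'|s,\bm a)=1/S$ and $r(s,\bm a)=\delta a_1$. Then $\kappa_0=1$ and every $\pi^\theta$ is uniform. With $p_s=\theta_{1,s}(1)$ and $p=\frac1S\sum_sp_s$, we have
\[
J(\theta)=\psi(p):=\delta p-\beta\delta^2p(1-p),\qquad \tfrac12\delta\le\psi'(p)\le\tfrac32\delta .
\]
Hence $J_{\max}-J_{\min}=\delta$ and $\ST(\theta)=(1-p)\psi'(p)$. One step replaces $p_s$ by $\min\{1,\,p_s+\alpha\psi'(p)/(2S)\}$, so it raises $p$ by at most $3\alpha\delta/(4S)$. Start from any policy with $p\le\frac12$, such as the uniform one. For all $k\le S/(3\alpha\delta)$ we then have $p\le\frac34$, and so $\ST(\theta^{(k)})\ge\delta/8>\epsilon$.
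\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}

We use the following special case of Theorem~2.9 of \citet{attouch2013}. Let $F$ be a semialgebraic function on a Euclidean space that is finite and continuous on a compact set and equals $+\infty$ outside it. Let $\partial F$ be its limiting subdifferential. Suppose that a sequence $(x_k)$ in this set satisfies, for some $a,b>0$ and some $w_{k+1}\in\partial F(x_{k+1})$,
\[
F(x_{k+1})+a\|x_{k+1}-x_k\|_2^2\le F(x_k),\qquad \|w_{k+1}\|_2\le b\|x_{k+1}-x_k\|_2 .
\]
Then $\sum_k\|x_{k+1}-x_k\|_2<\infty$.

\begin{proof}[Proof of the proposition]
Work in the affine hull of $\mathcal X$, with $F=-J$ on $\mathcal X$, and let $d^{(k)}=\theta^{(k+1)}-\theta^{(k)}$. By~\eqref{eq:local} and~\eqref{eq:gain}, the first condition holds with $a=\frac7{8\alpha}\min_{\theta,s}\pi^\theta(s)>0$. The projection inequality says that $\nabla J(\theta^{(k)})-d^{(k)}/\alpha$ is normal to $\mathcal X$ at $\theta^{(k+1)}$. Hence
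\[
w_{k+1}=\nabla J(\theta^{(k)})-\nabla J(\theta^{(k+1)})-d^{(k)}/\alpha\in\partial F(\theta^{(k+1)}).
\]
Because $J$ is rational without poles on $\mathcal X$, its gradient has some finite Lipschitz constant there, and the second condition holds. Thus $\sum_k\|d^{(k)}\|_2<\infty$ and the policies converge. The limit is stationary by Theorem~\ref{thm:main} and the continuity of $\ST$.

The same normality gives, for all $u\in\mathcal X$,
\[
\langle\nabla J(\theta^{(k)}),u-\theta^{(k)}\rangle\le\frac1\alpha\langle d^{(k)},u-\theta^{(k+1)}\rangle+\langle\nabla J(\theta^{(k)}),d^{(k)}\rangle\le C\|d^{(k)}\|_2,
\]
with $C$ independent of $k$ and $u$. So $\sum_k\ST(\theta^{(k)})<\infty$. The sequence $\tau_K=\min_{1\le k\le K}\ST(\theta^{(k)})$ is then nonincreasing and summable, which implies $K\tau_K\to0$. Put $D=4L_J(J_{\max}-J_{\min})>0$, choose $K_0\ge1$ with $K\tau_K\le D$ for all $K\ge K_0$, and let $\epsilon_0=D/K_0$. If $\epsilon\le\epsilon_0$ and $K\ge D/\epsilon$, then $K\ge K_0$ and $\tau_K\le D/K\le\epsilon$.
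\end{proof}

\end{document}
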